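# AN EXACT FIRST-ORDER CRITERION FOR THE REDUCTION OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Throughout, $X,Y,Z$ denote real Banach spaces. The order in $Y$ is given by a convex cone $K\ne\{0\}$ with $0\in K$, and $Q\subset Z$ is a closed convex set containing $0$. The *data* are continuously Fréchet differentiable maps $f,G,H$ from an open neighbourhood $D$ of a point $x_0\in X$ into $\mathbb R,Y,Z$, with $G(x_0)=0$ and $H(x_0)=0$. We compare the problem

$$f(x)\to\inf,\qquad G(x)\le 0,\qquad H(x)\in Q \tag{1}$$

with the reduced problem

$$f(x)\to\inf,\qquad G(x)=0,\qquad H(x)\in Q. \tag{2}$$

Give $E=\mathbb R\times Y\times Z$ the sum norm, regard $Y$ and $Z$ as subspaces of $E$, and write $e=(1,0,0)$. With $\mathbb B$ the closed unit ball of $X$, put

$$\Phi=(f-f(x_0),G,H),\qquad T=(a,A,B)=\Phi'(x_0),$$

$$P=(-\infty,0]\times(-K)\times Q,\qquad P_0=(-\infty,0]\times\{0\}\times Q,\qquad U=P_0-T\mathbb B .$$

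For $\lambda=(\alpha,\varphi,\psi)\in E^*$ let $\Delta(\lambda)=\sup\lambda(U)$. Thus $\Delta(\lambda)=+\infty$ if $\alpha<0$, and otherwise

$$\Delta(\lambda)=\|\alpha a+\varphi A+\psi B\|+\sup\psi(Q)\ge 0. \tag{3}$$

The nonzero solutions of $\Delta(\lambda)=0$ are the Fritz John multipliers of problem (2). We shall use two conditions, both involving only $K$, $Q$ and $T$.

**(R)** There is a $c>0$ such that $\|\lambda\|=1$ and $\Delta(\lambda)\le c$ imply $\varphi(y)\ge c\|y\|$ for all $y\in K$.

**(S)** There is a $c>0$ such that $\|Th-tp\|\ge c\|h\|$ for all $h\in X$, $p\in P$, $t>0$.

Condition (R) says that all approximate Fritz John multipliers of (2) are uniformly positive on $K$. Condition (S) is the usual first-order sufficient condition, under which $x_0$ solves both problems locally.

Rolewicz [11] (see [10] for finite dimensions) reduced (1) to (2) under three assumptions: $Q$ is a cone, there is a Kuhn–Tucker multiplier with uniformly positive $\varphi$, and $(A,B)$ is surjective. Our main result, Theorem 3, replaces these by a necessary and sufficient condition:

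*For all data with differential $T$, the point $x_0$ is a local solution of (1) exactly when it is one of (2), if and only if (R) or (S) holds.*

No constraint qualification is imposed, and Kuhn–Tucker multipliers need be neither unique nor present. Under (R) the reduction is carried out by a continuous deformation which lowers $f$ at a linear rate (Theorem 1). If both conditions fail, a counterexample exists whatever the Banach spaces, and it is of class $C^\infty$ when $Q$ is a cone (Theorem 2). The criterion concerns all data with a given differential. For particular data the reduction may be valid without it.

The closest later work concerns identifiable sets. Drusvyatskiy and Lewis [4] give a calculus of such sets in $\mathbb R^n$, under constraint qualifications. Lewis and Tian [8, Theorem 2.6, Corollaries 2.7 and 2.9] prove linear growth and transfer of minimality in complete metric spaces, assuming that the slope at $x_0$ is zero and the smaller set is identifiable. Together these cover the sufficiency of (R) for finite-dimensional nonlinear programs at Kuhn–Tucker points satisfying the Mangasarian–Fromovitz condition. Wu, Lee and Xie [12, Theorem 3.6] obtain a retraction with linear descent for nondegenerate $C^1$-partly smooth functions on $\mathbb R^n$. These results do not determine which differentials permit the reduction.

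**THEOREM 1.** *If (R) holds, there are $\delta,\gamma,N>0$ and a continuous map*

$$\Psi:\{(x,y,q)\in X\times K\times Q:\ \|x-x_0\|,\ \|y\|,\ \|q\|<\delta\}\to D$$

*such that $\hat x=\Psi(x,y,q)$ satisfies*

$$G(\hat x)=G(x)+y,\qquad H(\hat x)-H(x)+q\in Q, \tag{4}$$

$$f(\hat x)\le f(x)-\gamma\|y\|,\qquad \|\hat x-x\|\le N\|y\|. \tag{5}$$

*Proof.* We first turn (R) into a uniform version of the directional regularity condition of [1], [2], [3]. We then run the iteration of Graves [6], with continuous choices made as in [9].

Put $N=(1+c)/c$ and $\gamma=c/3$. For every unit vector $y\in K$,

$$c\|\lambda\|-\lambda(y)\le N\Delta(\lambda)\qquad(\lambda\in E^*).$$

It suffices to check this for $\|\lambda\|=1$. If $\Delta(\lambda)\le c$, the left side is nonpositive by (R). Otherwise it is at most $c+1=Nc<N\Delta(\lambda)$. As $U$ is convex, the separation theorem gives

$$-y+z\in N\overline U\qquad\text{for } y\in K,\ \|y\|=1,\ z\in E,\ \|z\|\le c. \tag{6}$$

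Let $\varepsilon=\gamma/(4N)$. Cover $\overline U$ by open balls of radius $\varepsilon$ with centres $p_i-Tb_i$, where $p_i\in P_0$ and $b_i\in\mathbb B$. Let $(\pi_i)$ be a subordinate locally finite partition of unity on $\overline U$. The continuous maps $p=\sum\pi_ip_i$ and $b=\sum\pi_ib_i$ take values in $P_0$ and $\mathbb B$, and

$$\|u-p(u)+Tb(u)\|\le\varepsilon\qquad(u\in\overline U). \tag{7}$$

Choose a ball in $D$, with centre $x_0$ and radius $r$, on which $\Phi-T$ is Lipschitz with constant $\varepsilon$. Take $\delta>0$ with $(N+1)\delta<r$ and $N\delta\le\min(1,\gamma)$.

Fix $(x,y,q)$ with $s=\|y\|>0$, and put $v=y/s-\gamma e-Nq$ and $\tau_k=2^{-k-1}s$. Starting from $x^0=x$ and $\rho_0=0$, define

$$\begin{aligned}
u_k&=(\rho_k/\tau_k-v)/N,\\
x^{k+1}&=x^k+N\tau_k\,b(u_k),\\
\rho_{k+1}&=\rho_k+\Phi(x^{k+1})-\Phi(x^k)-\tau_k\bigl(v+Np(u_k)\bigr).
\end{aligned}\tag{8}$$

We show by induction that these are well defined and that $\|\rho_k\|\le\gamma\tau_k$. If this bound holds for $k$, then $\|Nu_k+y/s\|\le3\gamma=c$, so $u_k\in\overline U$ by (6). Also $\|x^{k+1}-x\|\le Ns$, so $x^{k+1}$ lies in the chosen ball. Finally,

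$$\rho_{k+1}=N\tau_k\bigl(u_k-p(u_k)+Tb(u_k)\bigr)+(\Phi-T)(x^{k+1})-(\Phi-T)(x^k).$$

By (7), $\|\rho_{k+1}\|\le2\varepsilon N\tau_k=\gamma\tau_{k+1}$.

Hence $x^k$ converges to a point $\hat x$ with $\|\hat x-x\|\le Ns$. Summing the last line of (8), we obtain

$$\Phi(\hat x)-\Phi(x)-y+\gamma se+q=(1-Ns)q+\sum_{k\ge0}N\tau_k\,p(u_k).$$

The coefficients on the right are nonnegative and add up to $1$. Since $P_0$ is closed and convex, the right side belongs to $P_0$. The three components of this inclusion give (4) and the first inequality in (5).

Put $\Psi(x,y,q)=\hat x$, and $\Psi(x,0,q)=x$. For $y\neq0$ every $x^k$ depends continuously on $(x,y,q)$, and the convergence is uniform. Continuity at $y=0$ follows from the second inequality in (5). ∎

Denote the admissible sets of (1) and (2) by $F$ and $F_0$.

**COROLLARY 1.** *Under (R) there is an open neighbourhood $V$ of $x_0$ with the following properties.*

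(a) *A point of $V$ is a local solution of (1) if and only if it is a local solution of (2).*

(b) *Let $\kappa>0$ and $\theta>1$. If $f(x)\ge f(x_0)+\kappa\|x-x_0\|^\theta$ on $F_0$ near $x_0$, then on $F$ near $x_0$*

$$f(x)\ge f(x_0)+\kappa\|x-x_0\|^\theta+\tfrac12\gamma\|G(x)\|.$$

(c) *The two problems have the same critical groups at $x_0$. That is, for $M=\{x\in F:f(x)\le f(x_0)\}$ and $M_0=M\cap F_0$, the inclusion $j:(M_0,M_0\setminus\{x_0\})\to(M,M\setminus\{x_0\})$ induces isomorphisms in singular homology.*

*Proof.* Choose $V$ so that $\|x-x_0\|,\|G(x)\|,\|H(x)\|<\delta$ on $V$, and put

$$\Gamma(t,x)=\Psi(x,-tG(x),H(x)),\qquad 0\le t\le1,\quad x\in F\cap V.$$

This continuous map takes values in $F$, and $R=\Gamma(1,\cdot)$ takes values in $F_0$. If $tG(x)=0$, then $\Gamma(t,x)=x$. Otherwise $f(\Gamma(t,x))<f(x)$.

(a) A local solution of (1) in $V$ must therefore satisfy $G=0$, and so it solves (2) locally. Conversely, let $x_1\in V$ solve (2) locally. For $x\in F$ near $x_1$ the point $R(x)$ is near $R(x_1)=x_1$. Hence $f(x)\ge f(R(x))\ge f(x_1)$.

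(b) Apply the assumption at $R(x)$ and use (5), noting that $\kappa\|\cdot-x_0\|^\theta$ is Lipschitz near $x_0$ with constant $\gamma/(2N)$.

(c) The homotopy $\Gamma$ maps $M\cap V$ into $M$ and carries no point other than $x_0$ to $x_0$, so it is a homotopy of pairs. On $M_0\cap V$ the map $R$ is the inclusion into $M_0$, and $j\circ R$ is homotopic to the inclusion of $M\cap V$ into $M$. By excision, both inclusions induce isomorphisms of the relative groups. Thus $R_*$ is surjective and injective, and $j_*$ is an isomorphism. ∎

The next examples verify (R) in several situations. The first recovers Theorem 1 of [11].

**EXAMPLE 1.** Let $(A,B)$ be surjective. Suppose that $\bar\lambda=(1,\bar\varphi,\bar\psi)$ satisfies $\bar\lambda T=0$ and $\|y\|\le L\bar\varphi(y)$ on $K$. Surjectivity gives a constant $C$ such that

$$\|\lambda-\alpha\bar\lambda\|\le C\|\lambda T\|\le C\Delta(\lambda).$$

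If $\|\lambda\|=1$ and $\Delta(\lambda)\le c$, then $\alpha\ge0$, and consequently

$$\varphi(y)\ge\Bigl(\frac{1-Cc}{L\|\bar\lambda\|}-Cc\Bigr)\|y\|\qquad(y\in K).$$

So (R) holds with a small $c$, for every $Q$.

In the notation of [11], take $G_1$ for $G$ and $(G_2,H)$ for $H$. Apply Theorem 1 with $Q=\{0\}$, $q=0$ and $y=-G_1(x)$. For $x$ near $x_0$ with $G_1(x)\le0$, it gives a point $\hat x$ with $G_1(\hat x)=0$, the same values of $G_2$ and $H$, and $f(\hat x)\le f(x)-\gamma\|G_1(x)\|$. In addition, $\hat x$ now depends continuously on $x$.

**EXAMPLE 2.** Let $Y,Z$ be finite-dimensional and $K$ closed. The function $\Delta$ is lower semicontinuous and the unit spheres are compact. Hence (R) holds if and only if every Fritz John multiplier of (2) has $\varphi>0$ on $K\setminus\{0\}$.

**EXAMPLE 3.** In $\mathbb R^2$, minimize $x_2+u_0(x)$ subject to

$$G(x)=x_1+u_1(x)\le0,\qquad H(x)=-x_1+u_2(x)\le0,$$

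where the $u_i$ are any $C^1$ functions vanishing at $0$ with their gradients. The multipliers of (2) are the positive multiples of $(0,1,1)$, so (R) holds. There is no Kuhn–Tucker multiplier, and the Mangasarian–Fromovitz condition fails. The choice $u_0=u_1=0$, $u_2=-x_2^3$ gives the classical cusp.

**EXAMPLE 4.** Let $Y=L^1[0,1]$ with its usual order, let $X=Y\times X_1$, and let $Q$ be the cone of nonpositive functions in $Z=C[0,1]$. For a continuous kernel $k\ge1$ put

$$a(u,v)=-\int_0^1u(t)\,dt,\qquad A(u,v)=u,\qquad B(u,v)=-\int_0^1k(\cdot,t)u(t)\,dt .$$

If $\Delta(\lambda)<\infty$, then $\alpha\ge0$, $\psi$ is a nonnegative measure, and

$$\Delta(\lambda)=\Bigl\|\varphi-\alpha-\int k(s,\cdot)\,d\psi(s)\Bigr\|_\infty .$$

For $\|\lambda\|=1$ this gives, almost everywhere,

$$\varphi\ge\alpha+\|\psi\|-\Delta(\lambda)\ge\frac{1-\Delta(\lambda)}{\|k\|_\infty}-\Delta(\lambda).$$

Thus (R) holds, although $B$ is compact and the Kuhn–Tucker multipliers form an unbounded set.

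We turn to necessity. Optimality of a condition among those expressed through derivatives was studied for constraint qualifications in [7]. Perturbations with zero derivative were used for a similar purpose, for metric subregularity, in [5]. Here a perturbation must create better admissible points for (1) while excluding them for (2) on a whole neighbourhood. Moreover, $X$ need not have a smooth bump function. The construction rests on the following lemma.

**LEMMA 1.** *Suppose that (R) fails, and let $\delta_n>0$ be arbitrary. Then there are $\lambda_n\in E^*$, unit vectors $y_n\in K$, and $z_n\in E$ with $\|z_n\|\le1$ such that*

$$\Delta(\lambda_n)<\tfrac12\delta_n,\qquad\lambda_n(y_n)<\tfrac12\delta_n,\qquad\lambda_n(z_n)\ge1,\qquad\lambda_{n+1}(z_n)\ge1. \tag{9}$$

*Proof.* There are unit functionals $\mu_m$ and unit vectors $y'_m\in K$ with $\Delta(\mu_m)\le1/m$ and $\mu_m(y'_m)<1/m$. We shall choose indices $m_n$ and take $y_n=y'_{m_n}$.

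Suppose that $(\mu_m)$ is not weak\* null. Then there are a unit vector $z$ and a $\kappa>0$ with $\mu_m(z)\ge\kappa$ for infinitely many $m$. Choose $m_n>2/(\kappa\delta_n)$ among these, and put $z_n=z$ and $\lambda_n=\mu_{m_n}/\kappa$.

Suppose that $(\mu_m)$ is weak\* null. Take unit vectors $\zeta_m$ with $\mu_m(\zeta_m)\ge3/4$. Choose $m_n>12/\delta_n$ inductively so that $|\mu_{m_{n+1}}(\zeta_{m_n})|\le1/8$. Both $\mu_{m_n}$ and $\mu_{m_{n+1}}$ are then at least $1/6$ at $z_n=(2\zeta_{m_n}+\zeta_{m_{n+1}})/3$. Put $\lambda_n=6\mu_{m_n}$. ∎

**THEOREM 2.** *Let $T:X\to E$ be a bounded linear operator satisfying neither (R) nor (S). Then there is a $C^1$ map $\Phi=(f,G,H):X\to E$ with $\Phi(0)=0$ and $\Phi'(0)=T$ for which $0$ is a local solution of (2) but not of (1). If $Q$ is a cone, $\Phi$ can be chosen of class $C^\infty$, with all derivatives of $\Phi-T$ vanishing at $0$.*

*Proof.* Put $\varepsilon_n=2^{-n^2}$ and $\nu_n=2^{-n^3-5}$ for $n\ge1$.

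Since (S) fails and $P$ is a convex set containing $0$, there are unit vectors $h_n\in X$ and vectors $d_n\in E$ such that

$$\|d_n\|\le2^{-n}\varepsilon_n\nu_n,\qquad t(Th_n+d_n)\in P\quad\text{for all small }t>0.$$

If $Q$ is a cone, the inclusion holds for all $t>0$. Choose unit functionals $\ell_n\in X^*$ with $\ell_n(h_n)=1$, and define the continuous seminorm

$$\sigma(x)=\Bigl(a(x)^2+\sum_n4^{-n}\ell_n(x)^2\Bigr)^{1/2}.$$

Then $\sigma(h_n)\ge2^{-n}$. Choose $t_n>0$ with $t_n(Th_n+d_n)\in P$ so that the points $x_n=t_nh_n$ and the numbers $r_n=\sigma(x_n)$ satisfy $r_1\le1/4$ and $r_{n+1}\le r_n/4$. If $Q$ is a cone, arrange that $r_n=4^{-n}$. With $\tau_n=\varepsilon_nr_n$ we have

$$\|x_n\|=t_n\le2^nr_n\le2^{-n},\qquad\|t_nd_n\|\le\nu_n\tau_n. \tag{10}$$

The function $\sigma^2$ is a continuous nonnegative quadratic form. Its first derivative is bounded by a multiple of $\sigma$, and its second derivative is constant. Therefore, for each $\chi\in C_c^\infty(0,\infty)$, the function $\chi\circ\sigma$ is of class $C^\infty$ on $X$, has bounded derivatives of every order, and vanishes near $0$.

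The intervals $J_n=(2r_{n+1},2r_n]$ are disjoint, and $(r_n/2,2r_n)\subset J_n$. Take nonnegative functions $\chi_n\in C_c^\infty(2r_{n+2},2r_n)$ whose sum is at most $1$ and equals $1$ on $(0,2r_2]$. On $J_n$ only $\chi_{n-1}$ and $\chi_n$ can be nonzero. Choose a decreasing sequence $\delta_n>0$ such that $\delta_n\le\nu_{n+1}\tau_{n+1}$ and the derivatives of $\delta_n\,\chi_n\circ\sigma$ of orders $0,\dots,n$ are bounded by $2^{-n}$. Apply Lemma 1 to this sequence and put

$$w(x)=\sum_n\delta_n\chi_n(\sigma(x))\,z_n .$$

The map $w$ is of class $C^\infty$, and all its derivatives vanish at $0$. For $\sigma(x)\in J_n$, the choice of $\delta_n$ and (9) give

$$\|w(x)\|\le\nu_n\tau_n\quad(n\ge1),\qquad\lambda_n(w(x))\ge\delta_n\quad(n\ge2). \tag{11}$$

The term $w$ will exclude better points from (2). We next build a correction which cancels it at $x_n$ but vanishes wherever $G=0$.

The $Y$-component of $t_n(Th_n+d_n)$ is $-v_n$ for some $v_n\in K$. If $\|v_n\|\ge\tau_n/2$, replace $y_n$ by $0$, which preserves (9). In either case we now have $\|v_n+\tau_ny_n\|\ge\tau_n/2$.

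Take $\beta\in C_c^\infty(1/2,2)$ with $0\le\beta\le1$ and $\beta(1)=1$, and put

$$\beta_n(x)=\beta(\sigma(x/r_n)),\qquad G_n(x)=Ax-\tau_n\beta_n(x)y_n .$$

Then $\beta_n(x_n)=1$, and $\beta_n(x)=0$ unless $\sigma(x)\in J_n$. By (10),

$$\|G_n(x_n)\|\ge\tau_n/2-\nu_n\tau_n\ge\tau_n/3 .$$

Choose a unit functional $\eta_n\in Y^*$ with $\eta_n(G_n(x_n))\ge\tau_n/3$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/3,\infty)$. Put

$$\xi_n(x)=\beta_n(x)\,\omega\bigl(\eta_n(G_n(x))/\tau_n\bigr),\qquad u_n=t_nd_n-w(x_n)-\nu_n\tau_ne .$$

Then $\xi_n(x_n)=1$, and $\|u_n\|\le3\nu_n\tau_n$ by (10) and (11). Define

$$\Phi(x)=Tx+w(x)-\sum_n\tau_n\beta_n(x)y_n+\sum_n\xi_n(x)u_n. \tag{12}$$

We check the smoothness of $\Phi$. Since $\tau_n\le r_n$, the chain rule gives constants $C_k$, independent of $n$, such that

$$\|\beta_n^{(k)}\|\le C_kr_n^{-k},\qquad\|\xi_n^{(k)}\|\le C_k\tau_n^{-k}\qquad\text{on }X .$$

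The $k$-th derivatives of the $n$-th terms of the two series in (12) are thus bounded by $C_k\varepsilon_nr_n^{1-k}$ and $3C_k\nu_n\tau_n^{1-k}$. These bounds are summable for $k=0,1$, and for every $k$ if $r_n=4^{-n}$. Each term vanishes near $0$. Hence $\Phi$ has the stated smoothness and the stated derivatives at $0$.

By construction,

$$\Phi(x_n)=t_n(Th_n+d_n)-\tau_ny_n-\nu_n\tau_ne .$$

So $x_n$ is admissible for (1), and $f(x_n)\le-\nu_n\tau_n<0$. As $x_n\to0$, the origin is not a local solution of (1).

Finally, suppose that $x$ is admissible for (2), with $\|x\|\le1$, $\sigma(x)\le2r_2$ and $f(x)<0$. If $\sigma(x)=0$, then $\Phi(x)=Tx$ and $f(x)=a(x)=0$, which is excluded. Thus $\sigma(x)\in J_n$ for some $n\ge2$. From $G(x)=0$, (11) and (12) we get

$$\|G_n(x)\|\le\|w(x)\|+\|u_n\|\le4\nu_n\tau_n<\tau_n/4 .$$

Therefore $\xi_n(x)=0$. Since $\Phi(x)\in P_0$, it follows that

$$w(x)-\tau_n\beta_n(x)y_n=\Phi(x)-Tx\in U .$$

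By (9) and (11), the value of $\lambda_n$ on the left side is at least $\delta_n/2$. On $U$, however, $\lambda_n\le\Delta(\lambda_n)<\delta_n/2$. This contradiction shows that $0$ is a local solution of (2). ∎

**THEOREM 3.** *For a bounded linear operator $T:X\to E$ the following statements are equivalent.*

(i) *Condition (R) or condition (S) holds.*

(ii) *For all $C^1$ data with $G(x_0)=0$, $H(x_0)=0$ and differential $T$ at $x_0$, the point $x_0$ is a local solution of (1) if and only if it is a local solution of (2).*

*If $Q$ is a cone, they are also equivalent to statement (ii) for $C^\infty$ data.*

*Proof.* Under (R), statement (ii) follows from Corollary 1. Assume (S), and let $x\in F$ satisfy $f(x)\le f(x_0)$. Then $\Phi(x)\in P$, so

$$c\|x-x_0\|\le\|T(x-x_0)-\Phi(x)\|=o(\|x-x_0\|).$$

Near $x_0$ this forces $x=x_0$, so $x_0$ solves both problems locally. The converse implications follow from Theorem 2 by a translation. ∎

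The following examples indicate the limits of any further extension.

**EXAMPLE 5.** In infinite dimensions it is not enough to test exact multipliers in (R). Let $X=\mathbb R\times\ell^2$, $Y=\mathbb R$, $K=[0,\infty)$, $Z=\ell^2$, $Q=\{0\}$, and

$$T(u,v)=\bigl(-u,\ u,\ (v_n/n)_n\bigr).$$

Up to a positive factor, the only multiplier is $(1,1,0)$, which is uniformly positive. Let $(e_n)$ be the unit vector basis of $\ell^2$. The functionals $(0,0,e_n)$ violate (R), and the vectors $(0,e_n)$ violate (S). So the reduction fails for some $C^\infty$ data.

**EXAMPLE 6.** Let $Y$ be an infinite-dimensional space $L^p$, $1<p<\infty$, with its usual order. Disjointly supported positive unit vectors tend weakly to $0$, so no functional is uniformly positive (compare [11, Example 4]). Hence (R) fails whenever (2) has a Fritz John multiplier. By Theorem 3, at such a point the reduction is valid for all data with the given differential only in the case (S).

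**EXAMPLE 7.** For general $Q$, the class $C^1$ in Theorem 2 cannot be replaced by $C^2$. Let $X=Y=\mathbb R$, $K=[0,\infty)$, $Q=\{z\in\mathbb R^2:z_2\ge|z_1|^{3/2}\}$, $a=A=0$ and $Bh=(h,0)$. The multiplier $(1,0,0)$ violates (R). Condition (S) fails because $(1,0)$ is tangent to $Q$. Yet for every $H$ of class $C^2$ with $H(0)=0$ and $H'(0)=B$, the origin is an isolated point of $H^{-1}(Q)$.

We finish with nonlinear programs, for which the criterion can be read off from the usual multipliers. Consider the minimization of $f$ on a Banach space subject to

$$g_i(x)\le0\quad(i=1,\dots,m),\qquad h_j(x)=0\quad(j=1,\dots,l),$$

with all constraints active at $x_0$. A Fritz John multiplier of this program is a nonzero vector $(\alpha,\lambda,\mu)$ with $\alpha\ge0$, $\lambda\ge0$ and

$$\alpha f'(x_0)+\sum\lambda_ig_i'(x_0)+\sum\mu_jh_j'(x_0)=0. \tag{13}$$

**COROLLARY 2.** *Suppose that some multiplier has $\alpha>0$. Suppose also that there is a $d\ne0$ with $f'(x_0)d\le0$, $g_i'(x_0)d\le0$ and $h_j'(x_0)d=0$ for all $i,j$, which is automatic if $\dim X=\infty$. For a nonempty set $I\subset\{1,\dots,m\}$ the following are equivalent.*

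(i) *For all $C^1$ data (or all $C^\infty$ data) with the given values and gradients at $x_0$, replacing $g_i\le0$ by $g_i=0$ for $i\in I$ does not change whether $x_0$ is a local solution.*

(ii) *Every Fritz John multiplier has $\lambda_i>0$ for all $i\in I$.*

*Proof.* Take $G=(g_i)_{i\in I}$ and collect the remaining constraints in $H$. Then $Q$ is a cone, and the vector $d$ violates (S). By Theorem 3 and Example 2, statement (i) means that $\lambda_i>0$ on $I$ for every multiplier of (2). These are the nonzero solutions of (13) with $\alpha\ge0$ and $\lambda_i\ge0$ for $i\notin I$. In particular (i) implies (ii).

Assume (ii), and let $(1,\bar\lambda,\bar\mu)$ be a multiplier, so that $\bar\lambda_i>0$ on $I$. Suppose that a multiplier $(\alpha,\lambda,\mu)$ of (2) has $\min_{i\in I}\lambda_i\le0$. Choose $t\ge0$ with $\min_{i\in I}(\lambda_i+t\bar\lambda_i)=0$. The vector $(\alpha+t,\lambda+t\bar\lambda,\mu+t\bar\mu)$ is nonzero, since either $t=0$ or its first entry is positive. It is therefore a Fritz John multiplier of the original program, and it contradicts (ii). ∎

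In [11, Example 5] there is a multiplier with all $\lambda_i>0$, but $(\alpha,\lambda)=(1,\frac12,\frac12,0)$ and $(1,0,0,1)$ are multipliers as well. Corollary 2 shows that, on the basis of those gradients alone, none of the three inequalities can be turned into an equality.
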